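# On the Non-Locality of Inversion-Free Projections in Multilevel Methods for Non-Linear Elasticity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Large deformations of an elastic body $\Omega\subset\mathbb R^d$ are computed by solving, in a finite element space, the problem

$$\det\nabla y>0:\qquad J(y)=\int_\Omega W(\nabla y)\,dx=\min! \tag{M}$$

The stored energy $W$ usually contains a barrier such as $-\ln\det\nabla y$, so that $J$ is undefined as soon as one element is inverted.

Non-linear multilevel methods (cf. [10, 12]) transfer the current iterate to a coarser mesh and evaluate the energy there. In their recursive trust-region method, Groß and Krause [11] use the $L^2$-projection for this transfer, and they apply the method to an Ogden material with a logarithmic barrier. Their convergence theory presupposes that the projected iterate has finite energy. For bound constraints, coarse level feasibility can be secured by local operations (cf. [4, 9]). We ask whether the same is true for the constraint in (M): *how large must the stencil of a projection be if it never inverts an element?* The projection may be non-linear and even discontinuous.

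We treat linear elements on the standard simplicial meshes of a clamped unit cube, with $N$ coarse cells per direction, and energies whose barrier grows like $|\ln\det\nabla y|^q$. For large $N$ we obtain the following results.

- In every dimension $d\ge2$, a projection which is inversion-free on a level set $\{J\le J(\mathrm{id})+\delta\}$, $\delta>0$, has a stencil of radius at least $c(\ln N)^{-q/d}$. Up to a logarithm, this is the size of the body.
- For $d=2$, the radius $C(\ln N)^{-q/2}$ suffices, so the bound is sharp. Here we prescribe neither the boundary values nor a bound on the energy of the projected iterate.
- Suppose instead that the stretch is bounded by a sufficiently large constant and that volumes shrink by a factor of at most $K$, where $K_0\le K\le N$. Then a radius of $cK$ cells is necessary. For $d=2$, a radius of $CK$ cells suffices in the same sense.

To our knowledge, it was not known that a bounded number of cells is insufficient, nor that any radius tending to zero is sufficient. Impossibility results for linear operators preserving the positivity of scalar functions are due to Nochetto and Wahlbin [13]. It is also well known that nodal interpolation can destroy injectivity. The piecewise affine approximations of planar homeomorphisms in [3, 5] overcome this by adapting the triangulation to the map. We borrow their strategy of treating a skeleton first and its cells afterwards. In our problem, however, the mesh is prescribed and coarse functions must be reproduced exactly.

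The closest results come from computational geometry. Counting the segments of paths in a polygon is a known obstruction to drawing a given triangulation in it (cf. [1, 14]). Strictly convex polygons can always be filled [8], and Ophelders et al. [14] characterize the graphs which can be drawn in every polygon. The mesh patches used below are not of this kind. For the lower bound, we produce the obstruction by a single point defect which is invisible from a distance. For the upper bound, we prove a filling criterion for mesh patches and verify it by means of the energy.

## 2 The Multilevel Setting

Let $\Omega=[0,1]^d$, $d\ge2$. The coarse and fine meshes are the Kuhn triangulations of widths $1/N$ and $1/(2N)$. The spaces of continuous, piecewise affine maps $\Omega\to\mathbb R^d$ are denoted by $S^c\subset S^f$, and we call their elements *coarse* and *fine*.

All constructions are carried out in *lattice units*, in which the coarse nodes are points of $\mathbb Z^d$. The coarse simplices then have the vertices $x,\ x+e_{\pi(1)},\ x+e_{\pi(1)}+e_{\pi(2)},\dots$, where $\pi$ is a permutation. Thus, the coarse edges are $[x,x+v]$ with $0\neq v\in\{0,1\}^d$, and the fine nodes are their endpoints and midpoints. Every simplex has an edge parallel to $e_i$, along which $\partial_i$ is a difference quotient.

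The set of admissible fine iterates is

$$\mathcal A=\{y\in S^f\mid y=\mathrm{id}\text{ on }\partial\Omega,\ \det\nabla y>0\}.$$

By [2], a Lipschitz map which is the identity on $\partial\Omega$ and whose Jacobian has a positive lower bound is a homeomorphism of $\Omega$. Hence every $y\in\mathcal A$, extended by the identity, is a homeomorphism of $\mathbb R^d$.

We fix $q>0$ and assume the following for all matrices $F$ with $\det F>0$.

(A1) There are $c_W,C_W>0$ such that $W(F)\ge c_W(|F|^2+|\ln\det F|^q)-C_W$.

(A2) For every $\lambda$ there is a $C_\lambda$ such that $W(F)\le C_\lambda(1+|\ln\det F|^q)$ whenever $|F|\le\lambda$.

We consider two classes of iterates,

$$\mathcal L(\delta)=\{y\in\mathcal A\mid J(y)\le J(\mathrm{id})+\delta\},\qquad \mathcal M(\lambda,K)=\{y\in\mathcal A\mid |\nabla y|\le\lambda,\ \det\nabla y\ge1/K\}.$$

An *inversion-free projection* on $\mathcal X\subset\mathcal A$ is any map $P:\mathcal X\to S^c$ such that

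$$\det\nabla Py>0\ \text{ for all }y\in\mathcal X,\qquad Py=y\ \text{ for all }y\in\mathcal X\cap S^c. \tag{P}$$

We do not prescribe boundary values for $Py$, since only differences of coarse iterates are returned to the fine level. Our lower bounds remain valid if they are prescribed.

We say that $P$ has *range* $r$ if, for all $x\in\Omega$ and $y,\tilde y\in\mathcal X$,

$$y=\tilde y\text{ on }\{x'\in\Omega: |x'-x|_\infty\le r\}\quad\Longrightarrow\quad Py(x)=P\tilde y(x).$$

Let $r(\mathcal X)$ be the infimum of the ranges of all inversion-free projections on $\mathcal X$. Mapping every non-coarse iterate to the identity shows that $r(\mathcal X)\le1$.

## 3 Inversion-Free Projections

### 3.1 A Lower Bound for the Range

We fold the material into a thin zigzag channel, so that each coarse edge on the $x_1$-axis follows one straight piece of the channel. At the origin, the fine mesh is used to insert one additional piece.

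Let $Q_\rho=[-\rho,\rho]^d$ and $\zeta(t)=\operatorname{dist}(t,2\mathbb Z)$. For $x\in\mathbb Z^d$, set $\psi^0(x)=1$ if the first non-zero entry of

$$(-x_2,\dots,-x_d,\ x_1-\tfrac12)$$

is positive, and $\psi^0(x)=0$ otherwise. Let $\psi^+$ and $\psi^-$ agree with $\psi^0$ off the $x_1$-axis, and let $\psi^+=1$, $\psi^-=0$ on it. For $\sigma\in\{0,+,-\}$, these nodal values define coarse scalar functions $\varphi^\sigma=x_1+\psi^\sigma$.

Along an edge from $x$ to $x+v$ with $v\ne e_1$, the vector $(-x_2,\dots,-x_d)$ strictly decreases in the lexicographic order. Hence $\psi^\sigma$ does not increase, and $\varphi^\sigma$ changes by at most one. For $v=e_1$, the function $\varphi^\sigma$ increases by exactly one, with the single exception

$$\varphi^0(0)=0,\qquad\varphi^0(e_1)=2.$$

We call the coarse simplices containing $[0,e_1]$ *exceptional*. They lie in $B_0=[0,1]\times[-1,1]^{d-1}$. Each $\varphi^\sigma$ maps each coarse simplex into an interval $[k,k+1]$, $k\in\mathbb Z$, unless $\sigma=0$ and the simplex is exceptional.

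**Lemma 1.** *There is a fine function $\varphi^*$, equal to $\varphi^0$ outside $B_0$, which satisfies $\partial_1\varphi^*\ge1$ and maps every fine simplex into an interval $[k,k+1]$, $k\in\mathbb Z$.*

*Proof.* In an exceptional simplex, each vertex other than $0$ and $e_1$ is adjacent to both, so $\varphi^0=1$ there. We set $\varphi^*=1$ at all fine nodes with $x_1=\frac12$ which belong to an exceptional simplex, and $\varphi^*=\varphi^0$ at all other fine nodes.

This changes two kinds of nodes. If $v\neq e_1$ is a vertex of an exceptional simplex with $v_1=1$, the value at $v/2$ changes from $\frac12$ to $1$. If $u\ne0$ is such a vertex with $u_1=0$, the value at $(u+e_1)/2$ changes from $\frac32$ to $1$. The corresponding fine basis functions are supported in $B_0$.

Each changed midpoint receives the value of an endpoint of its edge. Hence non-exceptional simplices are still mapped into the same intervals. An exceptional simplex is mapped into $[0,1]$ for $x_1\le\frac12$ and into $[1,2]$ for $x_1\ge\frac12$.

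Finally, recall that $\partial_1\varphi^0\ge1$. The two fine neighbours of $v/2$ in the $x_1$-direction therefore carry a value $\le0$ and the value $\frac32$. Those of $(u+e_1)/2$ carry the value $\frac12$ and a value $\ge2$. Thus $\partial_1\varphi^*\ge1$. □

**Lemma 2.** *There is a $\lambda_0=\lambda_0(d)$ with the following property. For each integer $R\ge2$, there are coarse maps $y^0,y^+,y^-$ and a fine map $y^*$, all equal to the identity outside $Q_{512R}$, such that:*

(a) *The maps $y^+,y^-,y^*$ satisfy $|\nabla y|\le\lambda_0$ and $\det\nabla y\ge1/(32R)$.*

(b) *The difference $y^*-y^0$ vanishes outside $B_0$ and is bounded independently of $R$. For each $x\in\partial Q_R$, the map $y^*$ agrees with $y^+$ or with $y^-$ on $\{x':|x'-x|_\infty<R-1\}$.*

(c) *Let $\rho\in\{2,\dots,R\}$, and let $z$ be a coarse map with $|z-y^*|_\infty\le\frac1{16}$ at the coarse nodes of $\partial Q_\rho$. Then $\det\nabla z\le0$ on some simplex in $Q_\rho$.*

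*Proof.* Let $\varepsilon=1/(16R)$ and $L=128R$. Let $\theta_k$ equal $1$ on $Q_{kL}$, vanish outside $Q_{(k+1)L}$, and be affine in $|x|_\infty$ in between. We define $y^\sigma$ by the coarse nodal values

$$y^\sigma=\Big(x_1+\theta_2\psi^\sigma,\ \ \big(1-(1-\varepsilon)\theta_3\big)x_2+\theta_1\zeta(\varphi^\sigma),\ \ x_3,\dots,x_d\Big).$$

We set $y^*=y^0$ outside $Q_L$ and

$$y^*=\big(\varphi^*,\ \varepsilon x_2+\zeta(\varphi^*),\ x_3,\dots,x_d\big)\quad\text{on }Q_L. \tag{1}$$

Since $\zeta$ is affine on each $[k,k+1]$, Lemma 1 shows that $y^*$ is fine and equals $y^0$ outside $B_0$.

(a) The difference quotients along all edges are bounded independently of $R$, which gives $\lambda_0$. Each Jacobian equals its upper left $2\times2$ minor. On $Q_L$ we have $\det\nabla y^*=\varepsilon\,\partial_1\varphi^*\ge\varepsilon$. It remains to consider $y^\sigma$ on a coarse simplex $\tau$, which is non-exceptional if $\sigma=0$.

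First let $\tau\subset Q_{2L}$, and let $x_\tau$ be a vertex. Then $y_1^\sigma=\varphi^\sigma$ and $y^\sigma_2=\varepsilon x_2+\theta_1(x_\tau)\zeta(\varphi^\sigma)+w$, where $w$ is affine with $|w|\le1/L$ on $\tau$. The term containing $\zeta(\varphi^\sigma)$ does not contribute to the Jacobian. Since $\partial_1\varphi^\sigma=1$ and $|\partial_2\varphi^\sigma|\le1$, we obtain

$$\det\nabla y^\sigma=\varepsilon+\partial_2w-\partial_2\varphi^\sigma\,\partial_1w\ge\varepsilon-4/L=\varepsilon/2.$$

If $\tau$ lies between $Q_{2L}$ and $Q_{3L}$, then $\det\nabla y^\sigma=\varepsilon\,\partial_1y^\sigma_1\ge\varepsilon(1-1/L)$, because $\psi^\sigma$ is constant along the edge parallel to $e_1$. Outside $Q_{3L}$ we have $\det\nabla y^\sigma=\partial_2y_2^\sigma\ge\varepsilon$, because the factor $1-(1-\varepsilon)\theta_3$ is at least $\varepsilon$ and non-decreasing in $|x_2|$.

(b) The first claim follows from the definitions. Moreover, $y^*-y^\pm$ is supported in the tube $\{|x_2|,\dots,|x_d|\le1\}$, in the part $x_1\le1$ for the sign $+$ and in the part $x_1\ge0$ for the sign $-$. Each $x\in\partial Q_R$ has distance at least $R-1$ from one of these parts.

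(c) Assume that $\det\nabla z>0$ on $Q_\rho$. As $y^*$ is coarse on $\partial Q_\rho$, we have $|z-y^*|_\infty\le\frac1{16}$ on all of $\partial Q_\rho$. By (1), the set $z(\partial Q_\rho)$ then lies in the channel

$$\mathcal C=\{\eta\in\mathbb R^d: |\eta_2-\zeta(\eta_1)|\le\tfrac3{16}\}.$$

Both components of $\mathbb R^d\setminus\mathcal C$ are unbounded, so the degree of $z|_{Q_\rho}$ vanishes there. On the other hand, the degree is positive on a dense subset of $z(Q_\rho)$. Therefore $z(Q_\rho)\subset\mathcal C$.

The path $t\mapsto z(te_1)$, $|t|\le\rho$, consists of $2\rho$ segments. Its first coordinate starts at or below $-\rho+\frac1{16}$ and ends at or above $\rho+1-\frac1{16}$. It thus meets the $2\rho+1$ hyperplanes $\eta_1=k+\frac12$, $|k|\le\rho$. Hence one segment contains two points with first coordinates $k-\frac12$ and $k+\frac12$, for some $k\in\mathbb Z$.

Both points lie in $\mathcal C$, so their second coordinates are within $\frac3{16}$ of $\frac12$. The same then holds for their midpoint, whose first coordinate is $k$. Since $\zeta(k)\in\{0,1\}$, the midpoint is not in $\mathcal C$, a contradiction. □

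**Theorem 1.** *Let $d\ge2$.*

(i) *Let* (A2) *hold and let $\delta>0$. There are $c,N_0>0$, depending on $d,W,\delta$, such that $r(\mathcal L(\delta))\ge c(\ln N)^{-q/d}$ for $N\ge N_0$.*

(ii) *There are $c,K_0>0$ such that $r(\mathcal M(\lambda,K))\ge cK/N$ for $\lambda\ge\lambda_0$ and $K_0\le K\le N$.*

*Proof.* We place the origin at a coarse node nearest to the centre of the body. For $2\le R\le N/2000$, the cube $Q_{512R}$ lies in the body, and $y^\pm,y^*\in\mathcal A$.

Suppose that these three maps belong to $\mathcal X$ and that $P$ satisfies (P) with a range of less than $R-1$ cells. By Lemma 2(b), for each $x\in\partial Q_R$ and a suitable sign,

$$Py^*(x)=Py^\pm(x)=y^\pm(x)=y^*(x).$$

This contradicts Lemma 2(c). Hence $r(\mathcal X)\ge(R-1)/N$.

By Lemma 2(a) and (A2), the three maps satisfy

$$J(y)-J(\mathrm{id})\le C(R/N)^d(\ln R)^q. \tag{2}$$

For (i), we take $R=\lfloor c'N(\ln N)^{-q/d}\rfloor$ with a small $c'>0$. For (ii), we take $R=\lfloor K/2000\rfloor$. □

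### 3.2 A Matching Upper Bound in Two Dimensions

Now let $d=2$, and let $y\in\mathcal A$ be extended by the identity. We make the coarse lattice equilateral, with unit edges, by a linear change of the reference coordinates. This changes $|\nabla y|$ and $\det\nabla y$ by bounded factors.

For an integer $\ell$, we tile the plane by a honeycomb of regular lattice hexagons of side $2\ell$. The two halves of each side are called *bars*. For a bar $\beta$, choose Cartesian coordinates with $\beta=[0,\ell]\times\{0\}$, and let

$$m(t)=\min\{t,\ell-t\},\qquad\gamma_s(t)=(t,s\,m(t)),\qquad D_\beta=\{\gamma_s(t):0<t<\ell,\ |s|<\tfrac12\}.$$

On $D_\beta$ we have $dx=m\,ds\,dt$. The bars are edges of a triangular lattice of width $\ell$, and $\frac12<\tan30^\circ$. Therefore the open rhombi $D_\beta$ are pairwise disjoint. The curves $\gamma_{\pm1/6}$ divide $D_\beta$ into three open *lanes*.

**Lemma 3.** *There is an absolute constant $\Lambda$ with the following property. Let $\ell\ge\Lambda$ and assume that, for some $\mu>0$,*

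$$\int_{D_\beta}|\nabla y|\,\frac{dx}m\le\mu\ell,\qquad\big|\{x\in D_\beta:\det\nabla y<\Lambda\mu^2/\ell\}\big|\le\ell^2/\Lambda. \tag{3}$$

*Then, for each lane $D$, the images of the endpoints of $\beta$ are joined through $y(D)$ by a simple polygonal arc with at most $\ell/50$ segments.*

*Proof.* Let $\Lambda=T^4$ with a large integer $T$. The constants $C$ below are absolute. By (3), the integral over $s$ of the length of $y\circ\gamma_s$ is at most $C\mu\ell$. We split the interval of slopes belonging to $D$ into thirds. In the two outer thirds we pick slopes whose image curves have length at most $C\mu\ell$.

Let $U$ be the closed region between the two chosen curves. Put $\Gamma=y(\partial U)$ and

$$B=\{x\in U:\operatorname{dist}(y(x),\Gamma)\le T^2\mu\}.$$

Since $T^2\le\ell$, the $T^2\mu$-neighbourhood of $\Gamma$ has area at most $CT^2\mu^2\ell$. As $y$ is injective, this also bounds $\int_B\det\nabla y$. Hence (3) yields

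$$|B|\le\ell^2/\Lambda+CT^2\ell^2/\Lambda\le C\ell^2/T^2.$$

Distinguishing $m\le\ell/T$ from $m>\ell/T$, we find

$$\int_B\frac{dx}m\le\frac{2\ell}T+\frac T\ell|B|\le\frac{C\ell}T.$$

Thus there is an $s$ in the middle third such that $y\circ\gamma_s$ has length at most $C\mu\ell$ and $|\{t:\gamma_s(t)\in B\}|\le C\ell/T$.

We cut $\gamma_s$ into pieces with parameter lengths between $T$ and $2T$. At most $C\ell/T^2$ pieces lie entirely in $B$ or have an image longer than $T^2\mu$. We keep the images of these pieces. Each consists of at most $CT$ segments, because $y$ is fine.

Every other piece contains a point $x\notin B$. Its image lies in the closed disc of radius $T^2\mu$ about $y(x)$. This disc misses $\Gamma$ and so lies in $y(U)$. We may therefore replace the image of the piece by its chord.

The resulting path in $y(U)$ has at most $C\ell/T\le\ell/50$ segments if $T$ is large. A path in $y(U)$ with the same endpoints and the fewest segments is simple, and it is the required arc. □

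It remains to fill the hexagons. Polygons are always simple, but may have straight angles. Every polygon can be triangulated by diagonals. We also use the following observation.

(F) If a polygon is triangulated by the diagonals from one vertex $u$, then it has an interior point whose connections to all vertices triangulate it.

Indeed, $u$ lies strictly on the inner side of every edge not containing it. The inner open half-planes of the other two edges intersect in a non-empty cone at $u$, and any point of this cone near $u$ will do.

Let $G$ be a triangulated disc and $\mathcal S$ a straight-line triangulation of a polygon $\Pi$, with a given isomorphism between their boundary cycles. A *model* of $\mathcal S$ in $G$ assigns to the vertices of $\mathcal S$ disjoint, non-empty, connected sets of nodes of $G$, called *branch sets*, subject to two conditions:

- Each boundary node belongs to the branch set of the corresponding boundary vertex.
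- Adjacent vertices of $\mathcal S$ have adjacent branch sets.

The next lemma is a version of Fáry's contraction argument [7]; see also [14, Section 4].

**Lemma 4.** *If $\mathcal S$ has a model in $G$, then the boundary correspondence extends to a homeomorphism $G\to\Pi$ which is affine on each triangle of $G$.*

*Proof.* We use induction on the number of nodes. Since $G$ is connected, we may enlarge the branch sets until they cover all nodes.

If all branch sets are singletons, the graph of $\mathcal S$ is a spanning subgraph of that of $G$. By Euler's formula, both have the same number of edges, so they coincide. The triangles coincide as well, being the 3-cycles which separate no node from the boundary. The claim follows in this case.

Otherwise, some branch set contains an edge $uv$. It contains at most one boundary node, so we may assume that $v$ is interior.

Suppose that a 3-cycle $uvw$ encloses further nodes. Let $A$ be the set of vertices of $\mathcal S$ whose branch sets consist of enclosed nodes. These vertices are interior, and together they have at most two neighbours outside $A$, namely those represented by $u$ and $w$. Every interior vertex lies in the interior of the convex hull of its neighbours. If $A$ were non-empty, the convex hull of $A$ and its neighbours would thus have three extreme points outside $A$. Hence $A$ is empty.

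Consequently, all enclosed nodes belong to the branch sets of $u$ and $w$. Since $u,v,w$ are mutually adjacent, deleting the enclosed nodes leaves a model of $\mathcal S$. We map the reduced disc by induction. We then fill the image of $uvw$, again by induction, with a single triangle in place of $\mathcal S$.

If there is no such 3-cycle, contracting $v$ into $u$ gives a triangulated disc with a model of $\mathcal S$, which we map by induction. The former neighbours of $v$ now bound a polygon triangulated from $u$, and (F) provides a position for $v$. □

**Lemma 5.** *Let $X$ be a regular lattice hexagon of side $2\ell$. Let $z:\partial X\to\mathbb R^2$ be affine on coarse edges and map $\partial X$ homeomorphically, preserving orientation, onto the boundary of a polygon $\Pi$. Assume that, for each of the twelve bars $\beta\subset\partial X$, the endpoints of $z(\beta)$ are joined through the interior of $\Pi$ by a simple arc with at most $M$ segments, where $M\le\ell/50$ is an integer. Assume also that the polygons $Z_\beta$ enclosed by $z(\beta)$ and these arcs have disjoint interiors. Then $z$ extends to a coarse homeomorphism $X\to\Pi$ with $\det\nabla z>0$.*

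*Proof.* The vertices of $\Pi$ are the images of the $12\ell$ boundary nodes. We triangulate $\Pi$ by repeatedly cutting off triangles, using two operations on consecutive vertices of the remaining polygon.

- *Clip:* replace $a,b,c$ by $a,c$, where $ac$ is a diagonal. This cuts off the triangle $abc$.
- *Merge:* replace $a,b,b',c$ by $a,p,c$, where $p$ is an interior point. This cuts off the triangles $abp$, $bb'p$ and $b'cp$.

*Step 1: shortening one chain.* Let a polygon $Z$ be bounded by a chain $b_0,\dots,b_n$ with $n>2M$ and by an arc with at most $M$ segments. We claim that one operation inside $Z$ shortens the chain by one edge and leaves the arc intact.

Triangulate $Z$ by diagonals. If some diagonal has the form $b_ib_j$, $i<j$, then one with minimal $j-i$ satisfies $j=i+2$, and we clip $b_{i+1}$.

Otherwise, the triangle on each chain edge has its apex at one of the at most $M-1$ inner vertices of the arc. By planarity, the chain edges with a given apex are consecutive. Hence three consecutive edges share their apex. Applying (F) to the pentagon formed by their triangles gives a point $p$ for a merge.

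*Step 2: the triangulation.* In each of the first $\ell-2M$ rounds, we apply Step 1 once in each of the twelve current polygons $Z_\beta$. Their interiors are disjoint, so the operations do not interfere with each other. A polygon with $24M$ vertices remains. In each of $24M-3$ further rounds, we clip one of its vertices, which is possible because it can be triangulated by diagonals. One triangle is left, and we have obtained a triangulation $\mathcal S$ of $\Pi$.

*Step 3: the model.* Let $C_t$ be the cycle of nodes at graph distance $t$ from the centre of $X$. We number the nodes on each of its sides by $0,\dots,t$. Node $j$ on a side of $C_{t-1}$ is adjacent to nodes $j$ and $j+1$ on the corresponding side of $C_t$. Given one index $k\in\{1,\dots,t-1\}$ for each side, we define the *shift*

$$j\mapsto j\quad(j<k),\qquad j\mapsto j-1\quad(j>k).$$

It maps $C_t$, with six nodes omitted, bijectively onto $C_{t-1}$. It follows lattice edges and preserves the cyclic order and the corners.

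We spend one cycle on each round, starting from $C_{2\ell}=\partial X$, and maintain the following invariant. The vertices and edges created so far are modelled on and outside $C_t$. Moreover, each vertex of the remaining polygon has a *marker*, that is, a node of its branch set on $C_t$, and the markers appear in the correct cyclic order.

In the first $\ell-2M$ rounds, the endpoints of the twelve chains survive. Each side of $C_t$ therefore carries the markers of exactly two chains, whose outer endpoints are marked by the corners. We let $k$ be the marker of the first vertex on that side which is removed in the current round. In the later rounds we have $t\ge\ell-22M>24M+1$, and we let $k$ be any unmarked index.

We shift the markers of all surviving vertices and add the new markers to their branch sets. For each operation of the round, let $I$ be the open arc of $C_{t-1}$ from the new marker of $a$ to that of $c$. These arcs are pairwise disjoint and contain no marker of a surviving vertex.

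For a clip, we add the nodes of $I$ to the branch set of $a$. This models the edge $ac$.

For a merge, the nodes of $I$ form the branch set of $p$, and its marker is the shifted marker of $b'$. This branch set is adjacent to those of $a$, $b'$ and $c$. It is also adjacent to the marker of $b$. Indeed, if that marker is not the omitted node, its shift lies in $I$. If it is the omitted node $k$, then the new markers of $a$ and $c$ have indices at most $k-1$ and at least $k+1$, so that node $k$ of $C_{t-1}$ lies in $I$.

The invariant is thus preserved, and in the end we have a model of $\mathcal S$ in $X$. Lemma 4 gives the extension. Its Jacobian is positive because $z$ preserves the orientation of the boundary. □

**Theorem 2.** *Let $d=2$.*

(i) *Let* (A1) *hold and let $\delta>0$. There are $C,N_0$, depending on $W,\delta$, such that $r(\mathcal L(\delta))\le C(\ln N)^{-q/2}$ for $N\ge N_0$.*

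(ii) *There is an absolute constant $C$ such that $r(\mathcal M(\lambda,K))\le C\lambda^2K/N$ for $\lambda\ge\lambda_0$ and $K\ge1$.*

*In both cases, the projection can be chosen such that $Py(x)=y(x')$ for some $x'\in\mathbb R^2$ whose distance from $x$ obeys the same bound.*

*Proof.* We first choose $\ell\ge\Lambda$ such that (3) holds for every bar and every $y$ in the class. Note that $\int_{D_\beta}dx/m=\ell$. In case (ii), we can therefore take $\mu=C\lambda$ and $\ell=\lceil C'\Lambda\lambda^2K\rceil$, which makes the set in (3) empty.

In case (i), let $\ell=\lceil C_1N(\ln N)^{-q/2}\rceil$ with $C_1\ge1$, so that $\Lambda\le\ell\le N$ for large $N$. In lattice units, (A1) gives

$$\int_{D_\beta}\big(|\nabla y|^2+|\ln\det\nabla y|^q\big)\,dx\le CN^2,\qquad\|\nabla y\|_\infty\le CN,$$

with $C$ independent of $C_1$. The second bound holds because $\nabla y$ is constant on triangles of fixed area. We use it where $m\le1$ and apply the Cauchy–Schwarz inequality elsewhere. This yields

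$$\int_{D_\beta}|\nabla y|\,\frac{dx}m\le2\|\nabla y\|_\infty+\|\nabla y\|_{L^2(D_\beta)}(2\ln\ell)^{1/2}\le CN(\ln N)^{1/2}.$$

Hence the first condition in (3) holds with $\mu=C(\ln N)^{(1+q)/2}$. For large $N$ we have $\Lambda\mu^2/\ell\le N^{-1/2}$, and

$$\big|\{x\in D_\beta:\det\nabla y<N^{-1/2}\}\big|\le CN^2(\ln N)^{-q}\le C\ell^2/C_1^2.$$

The second condition follows if $C_1$ is fixed sufficiently large.

We now define $z=Py$ on the bars. If $y$ is affine on each coarse edge of $\beta$, we set $z=y$ on $\beta$. Otherwise, we take the arc of Lemma 3 for the middle lane, subdivide it into exactly $\ell$ segments, and map the edges of $\beta$ onto them in order.

Next, consider a hexagon $X$. If $y$ is coarse on $X$, we set $z=y$ on $X$, which agrees with the values on the bars. Otherwise, we apply Lemma 5, whose hypotheses we now check.

The curve $y^{-1}(z(\partial X))$ consists of twelve simple arcs in disjoint middle lanes. It is therefore simple, and it is homotopic to $\partial X$ within the closures of these lanes. In particular, it winds once, positively, around the twelve lanes contained in $X$. The arcs of Lemma 3 for these inner lanes thus run through the interior of the polygon bounded by $z(\partial X)$. Since $D_\beta$ is convex, the interior of $Z_\beta$ lies in $y(D_\beta)$, and these sets are disjoint. Lemma 5 now extends $z$ to $X$.

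The restriction of $z$ to $\Omega$ satisfies (P). We fix all choices in advance, so that $z|_\beta$ depends only on $y|_{\overline D_\beta}$ and each extension by Lemma 5 depends only on $z|_{\partial X}$. Then $z|_X$ is determined by $y$ on $X'=X\cup\bigcup_{\beta\subset\partial X}\overline D_\beta$, and $z(X)\subset y(X')$. As $X'$ has a diameter of at most $C\ell$ cells, all claims follow. □

## 4 Example

The stored energy used in [11] has the form

$$W(F)=a\operatorname{tr}E+b(\operatorname{tr}E)^2+c\operatorname{tr}(E^2)-\kappa\ln\det F,\qquad E=\tfrac12(F^TF-I),$$

with $b=-66$, $c=236$ and $\kappa=100$. Since $(\operatorname{tr}E)^2\le3\operatorname{tr}(E^2)$ and $c+3b>0$, it satisfies (A1) and (A2) with $q=1$. For fixed $\delta>0$ and $N\to\infty$, Theorems 1 and 2 give

$$r(\mathcal L(\delta))\asymp(\ln N)^{-1/2}\ \text{ in plane strain},\qquad(\ln N)^{-1/3}\lesssim r(\mathcal L(\delta))\le1\ \text{ for }d=3.$$

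In both cases, a cube with the required radius contains at least of the order of $n/\ln n$ of the $n$ nodes. The neo-Hookean energy of [6] contains the term $(\ln\det F)^2$. There $q=2$, and the optimal planar range is of the order $1/\ln N$.

The $L^2$-projection has a global stencil, so Theorem 1 does not apply to it. It is ruled out by Lemma 2, together with all other $L^2$-stable linear projections.

**Corollary 1.** *Let $d\ge2$, let* (A2) *hold, and let $c_P\ge1$. There are $C$ and $N_0$ such that, for $N\ge N_0$, some $y\in\mathcal A$ with $J(y)\le J(\mathrm{id})+CN^{-d}$ has the following property. Every linear projection $P$ of $S^f$ onto $S^c$ with $L^2$-norm at most $c_P$ produces an element with $\det\nabla Py\le0$.*

*Proof.* We have $Py^*-y^0=P(y^*-y^0)$. By Lemma 2(b), the squares of the nodal values of this function sum to at most $C'c_P^2$ in lattice units, independently of $R$. Fix $R$ with $R-1\ge256\,C'c_P^2$. On one of the disjoint surfaces $\partial Q_\rho$, $2\le\rho\le R$, all these nodal values then have modulus at most $\frac1{16}$. Since $y^0=y^*$ there, Lemma 2(c) applies to $z=Py^*$. The energy bound for $y=y^*$ is (2). □

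These are worst-case results with large constants, and they do not contradict the theorems or the computation in [11]. They show that, for local or $L^2$-stable linear projections, a mesh-independent energy bound above $J(\mathrm{id})$ cannot guarantee that the coarse model is defined. A solver using such a projection has to test the projected iterate and, for instance, skip the recursion when the test fails.

The projection in Theorem 2 settles only the question of range; we have not proved that it is continuous or that $J(Py)$ is bounded uniformly in $N$. Whether the factor $(\ln N)^{-q/3}$ is attained in three dimensions remains open.
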